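# Tight Bounds on the Number of Features Shared Across Discount Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Transition-based discounting allows many prediction tasks to be specified on one environment. If the tasks differ only in the rewards they assign to $k$ types of events, then $k$ successor features represent all of their values. We determine what happens when they also differ in how they discount these events. Consider a fixed policy, rewards in $[-1,1]$, horizons at most $H$, and error $\epsilon H$ in every state. For fixed $\epsilon\le 1/16$ and large $k$ and $H$, the number of linear features needed in the worst environment is $2^{\Theta(\sqrt H\log(2k/H))}$ when $H\le k$, and $2^{\Theta(\sqrt k\log(2+\log\log_kH))}$ when $H\ge k$. A Horde of ordinary tasks, drawn at random without seeing the environment, attains this number up to a factor $O(\log\log H)$ in the exponent. If the features are expected-value predictions, the lower bound holds for arbitrary nonlinear readouts. In contrast, polynomially many sampled futures per state suffice to answer every task.

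## 1 Introduction

The RL task formalism of White (2017) keeps the dynamics of an environment apart from the questions asked about it. Each question has its own reward and its own transition-based discount, so it can state when a prediction ends as well as what is accumulated. Such discounts also arise from axioms on preferences (Bowling et al., 2023). A main use of the formalism is the Horde architecture (Sutton et al., 2011), in which many value functions, called demons, share one feature vector and together make up the agent's knowledge.

This design depends on a small shared representation serving many tasks. For rewards, one exists: successor features give the value of every linear reward by an inner product (Dayan, 1993; Barreto et al., 2017). Other work shares representations across goals (Schaul et al., 2015), policies (Bellemare et al., 2019) and constant discounts (Fedus et al., 2019; Sherstan et al., 2020), or uses predictions as state (Littman et al., 2001; Schlegel et al., 2021). We know of no bound on the cost of sharing across discount functions. The approximation bound of White (2017, Theorem 1) takes the quality of the features as given.

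In this work, we determine that cost for a fixed policy, with error measured in the worst state of the worst environment. There are three contributions.

First, we construct a Horde whose predictions give the value of every task by a linear readout. Neither the demons nor the readout weights depend on the environment. For $k$ event types and fixed accuracy, it has $2^{O(\sqrt k\log\log H)}$ demons, although there are $2^k$ choices of terminating events alone.

Second, we find the optimal number of features up to constant factors in the exponent. We do so for all discount functions at fixed accuracy, and for hard terminations at every small accuracy down to $2^{-\Omega(k)}$.

Third, we show that this cost belongs to expectations. No nonlinear readout makes a smaller Horde sufficient in all environments, yet polynomially many stored samples per state are sufficient.

The square root has a known source. For hard terminations and long horizons, the relevant matrix is set disjointness. Its approximate rank at constant error is $2^{\Theta(\sqrt k)}$ (Razborov, 2003; Aaronson and Ambainis, 2005; see also Klivans and Sherstov, 2010), and our hard-termination bounds rest on the methods of that literature. The new steps are the connection to value functions, the realization of the upper bound by ordinary tasks, and the matching bounds for soft discounts, where every event can act on many time scales.

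## 2 Problem formulation

### 2.1 Tasks specified on events

An environment is a finite Markov decision process in which each transition $(s,a,s')$ is labeled by one of $k$ **events**. We fix a policy and write $E_1,E_2,\ldots$ for the events it generates. Fix a horizon $H\ge2$ and let $\bar\gamma=1-1/H$.

A **task** assigns each event a reward and a discount, $r\in[-1,1]^k$ and $\gamma\in[0,\bar\gamma]^k$. It is **hard** if every discount is $0$ or $\bar\gamma$. Its value is

$$v_{r,\gamma}(s)=\mathbb E_s\sum_{t\ge0}r(E_{t+1})\prod_{u=1}^t\gamma(E_u).$$

Let $\beta=\gamma/\bar\gamma\in[0,1]^k$, and let $N_t\in\mathbb N^k$ count the events among $E_1,\ldots,E_t$. With $\beta^N=\prod_j\beta_j^{N_j}$ and $0^0=1$,

$$v_{r,\gamma}(s)=\mathbb E_s\sum_{t\ge0}\bar\gamma^{\,t}\,r(E_{t+1})\,\beta^{N_t}.\tag{1}$$

We write $|N|$ for the total count, and call $-\ln\beta_j$ the hazard of event $j$.

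### 2.2 Shared features

Let $d(k,H,\epsilon)$ be the least $d$ such that every environment and policy admits features $\mathbf x:\mathcal S\to\mathbb R^d$ with

$$\min_{\mathbf w}\max_s\big|\mathbf x(s)^\top\mathbf w-v_{r,\gamma}(s)\big|\le\epsilon H\qquad\text{for every task }(r,\gamma).$$

Define $d_{\rm hard}\le d$ in the same way for hard tasks. The features may be tailored to the environment.

By the minimax theorem, the left side is the largest root-mean-square projection error over all weightings of the states. The requirement therefore says that every task has a good linear fit, whatever its interest function. Logarithms are base 2 unless indicated.

## 3 Demonstration in a route domain

Consider a taxi whose events are road segments. From state $s_+$ it drives the route $ab$ or the route $cc$, with equal probability. From $s_-$ it drives $ac$ or $cb$. It then reaches a goal and collects reward 1 on every later step.

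At each time step, the two states have the same distribution over events. They therefore agree on every task with a constant discount. Now close segments $a$ and $b$ by setting their discounts to zero, and leave the other discounts at $\bar\gamma$. The values become $H\bar\gamma^2/2$ and $0$.

A reward asks how often events occur, whereas a termination asks which events occur together. Inclusion–exclusion answers such a question exactly, using all subsets of the closed segments. Approximate inclusion–exclusion needs only subsets of size about $\sqrt k$ (Linial and Nisan, 1990; Kahn et al., 1996). Our construction starts from this fact.

## 4 A random Horde

Let $C_n$ be the Chebyshev polynomial of degree $n$. We use two standard facts. First, by V. Markov's inequality, if $\sum_{t\le D}a_tx^t$ is bounded by 1 in absolute value on $[0,1]$, then

$$\textstyle\sum_t|a_t|\le C_D(3)\le6^D.\tag{2}$$

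Second, the Fejér polynomial $F_n(x)=(1-C_n(1-2x))/(2n^2x)$ has degree $n-1$ and satisfies $F_n(\sin^2\phi)=\sin^2(n\phi)/(n\sin\phi)^2$. On $[0,1]$,

$$\max(0,\,1-n^2x)\le F_n(x)\le\min\big(1,\,1/(n^2x)\big).\tag{3}$$

The bound $1-n^2x$ follows from $F_n(0)=1$ and Markov's inequality for the derivative.

The first lemma is known. Our proof follows the placement of roots in Sherstov (2020).

**Lemma 1.** *For integers $1\le\ell\le h$, there is a polynomial $p$ of degree $D\le2\pi\sqrt{h\ell}$ such that $p(0)=1$, $0\le p\le1$ on $[0,h]$, and $p(z)\le2^{-\ell}$ for $z=1,\ldots,h$.*

*Proof.* For $i\le\ell$, let $n_i=\lceil\pi\sqrt{h/i}\,\rceil$ and $s_i=\sin^2(\pi/n_i)/i\le1/h$. Set $p(z)=\prod_iF_{n_i}(s_iz)$. The $i$th factor vanishes at $z=i$. For $z>\ell$, each factor is at most $1/4$, by (3) and $n_i\sin(\pi/n_i)\ge2$. The degree is $\sum_i(n_i-1)\le2\pi\sqrt{h\ell}$. ∎

**Lemma 2.** *For $T\ge2$ and $0<\delta\le1/2$, there is a set $\mathcal G\subset[0,1]$ that contains 1, has size $O(\log T\log(1/\delta))$, and has the following property. Each $b\in[0,1]$ has weights $\lambda_g(b)\in[-2,2]$ that sum to one and satisfy $|b^n-\sum_{g\in\mathcal G}\lambda_g(b)g^n|\le\delta$ for $n=0,\ldots,T$.*

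*Proof.* Cut $[0,1]$ at the points $1-2^{-i}$, for $1\le i\le\lceil\log T\rceil$. On the interval $I$ that contains $b$, interpolate at $m$ Chebyshev nodes. The Lagrange weights sum to one and are at most 2 in absolute value. The error is at most

$$2\,(|I|/4)^m\max_{\xi\in I}\binom nm\xi^{n-m}.$$

We have $\binom nm\xi^{n-m}\le\min(T^m,(1-\xi)^{-m})$, which is at most $|I|^{-m}$ on every interval. So $m=\lceil\log_4(2/\delta)\rceil$ suffices. Let $\mathcal G$ consist of all the nodes and the point 1. ∎

Given a degree $D$, a grid $\mathcal G$ and integers $n$ and $M$, the **random Horde** repeats the following $n$ times.

1. Draw $t$ uniformly from $\{0,\ldots,D\}$. Draw $t$ events uniformly with replacement, and let $S$ be the set drawn.
2. Draw $\omega_j$ uniformly from $\mathcal G$ for each $j\in S$. Set $\omega_j=1$ for $j\notin S$.
3. For each $a=1,\ldots,M+1$ and each event $e$, add the task with discount $\bar\gamma^{\,a}\omega$ and reward equal to the indicator of $e$.

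The features of a state are the values of these $nk(M+1)$ tasks.

**Theorem 1.** *Let $\epsilon\le2^{-8}$, $\ell=\lceil\log(1/\epsilon)\rceil$, $k\ge\ell+3$ and $h=\min(k,H\ell)$. The parameters can be chosen so that the size $d$ of the random Horde satisfies*

$$\log d=O\Big(\sqrt{h\ell}\,\big[\log(2k/h)+\log\log(H/\epsilon)\big]\Big)$$

*and the following holds with probability at least $1/2$. Every task has a weight vector that gives error at most $\epsilon H$ in every environment, under every policy and in every state. If only hard tasks must be answered, the $\log\log$ term can be dropped.*

*Proof.* We obtain error $8\epsilon H$ when $\ell\le k$; replacing $\epsilon$ by $\epsilon/8$ then gives the claim. Let $T=\lceil2H\ell\rceil$, so that $\bar\gamma^T\le\epsilon/2$. Redefine $h=\min(k,T)$, which changes the bound only by a constant factor. A count vector with $|N|\le T$ has at most $h$ nonzero entries.

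*Reducing the number of events.* Take $p(z)=\sum_ta_t(z/h)^t$ from Lemma 1. For $z\in[0,1]^k$, let $Z$ be a sum of independent Bernoulli variables with means $1-z_j$, and set $\Pi(z)=\mathbb E\,p(Z)$. Expanding $Z^t$ gives the polynomial identity

$$\Pi(z)=\sum_{t\le D}a_t\,(k/h)^t\;\mathbb E_{S\mid t}\prod_{j\in S}(1-z_j),\tag{4}$$

where $S$ is drawn as in step 1. Put $z_j=\beta_j^{N_j}$ with $|N|\le T$. Then $Z\le h$ and $\Pr(Z=0)=\beta^N$, so $|\Pi(z)-\beta^N|\le\epsilon$.

*Moving to the grid.* Apply Lemma 2 with $\delta=\epsilon/(4h)$, and let $\hat z_j=\sum_g\lambda_g(\beta_j)g^{N_j}$. Outside the support of $N$, we have $\hat z_j=z_j=1$. In the remaining coordinates, $\Pi$ is multilinear and bounded by 1 on the unit cube, so its mixed derivatives of order $i$ are bounded there by $2^i$. Hence

$$|\Pi(\hat z)-\Pi(z)|\le(1+2\delta)^h-1\le\epsilon.$$

Since $1\in\mathcal G$, each $1-\hat z_j$ is a combination of the $g^{N_j}$ with coefficients at most 3 in absolute value. Substituting in (4) and using (2),

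$$\Pi(\hat z)=\mathbb E\big[W_\beta\,\omega^N\big],\qquad|W_\beta|\le B:=(D+1)\,(18k|\mathcal G|/h)^D.$$

Here the expectation is over steps 1 and 2, and $W_\beta$ depends on $\beta$ and these draws, but not on $N$.

*Sampling.* Round the entries of $\beta$ to multiples of $1/\lceil T/\epsilon\rceil$. This changes $\beta^N$ by at most $\epsilon$ and leaves $(T/\epsilon)^{O(k)}$ pairs $(\beta,N)$. Let $\hat K_\beta(N)$ be the average of $W_\beta\,\omega^N$ over the $n$ draws, using the rounded $\beta$. By Hoeffding's inequality and a union bound, $n=O(B^2\epsilon^{-2}k\log(T/\epsilon))$ gives, with probability at least $1/2$,

$$|\hat K_\beta(N)-\beta^N|\le4\epsilon\qquad\text{for all }\beta\text{ and all }|N|\le T.$$

For every $N$, we also have $|\hat K_\beta(N)|\le B$.

*Suppressing long trajectories.* Let $M=\lceil6\epsilon^{-1}\ln(B/\epsilon)\rceil$ and $P(u)=\Pr(\mathrm{Bin}(M,u)\ge\epsilon M)$. This is a polynomial of degree at most $M$. Chernoff bounds give $P(u)\ge1-\epsilon$ for $u\ge2\epsilon$, and $P(u)\le\epsilon/B$ for $u\le\epsilon/2$. Define

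$$\hat v(s)=\mathbb E_s\sum_{t\ge0}\bar\gamma^{\,t}P(\bar\gamma^{\,t})\,r(E_{t+1})\,\hat K_\beta(N_t).$$

Expanding $P$ and $\hat K_\beta$ writes $\hat v$ as a linear combination of the Horde's values, with coefficients that do not depend on the environment. Treating $t\le T$ and $t>T$ separately,

$$\big|P(\bar\gamma^{\,t})\hat K_\beta(N_t)-\beta^{N_t}\big|\le5\epsilon+1-P(\bar\gamma^{\,t}).$$

Also $\sum_t\bar\gamma^{\,t}(1-P(\bar\gamma^{\,t}))\le3\epsilon H$, by splitting the sum at $\bar\gamma^{\,t}=2\epsilon$. By (1), the error is at most $8\epsilon H$.

*Size.* We have $|\mathcal G|=O(\log^2(H/\epsilon))$. Since $\ell\le\sqrt{h\ell}$ and $\log k=\log(k/h)+\log h$, the stated bound follows. For hard tasks, take $\mathcal G=\{0,1\}$, on which interpolation is exact. Only the support of $N$ then matters, so the union bound is over at most $4^k$ pairs. ∎

## 5 Theoretical properties

We now show that the size in Theorem 1 is nearly necessary, even for arbitrary features, and then find the exact order.

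### 5.1 Lower bound

Let $D(m,\eta)$ be the least degree of a real polynomial that is within $\eta$ of the $\{0,1\}$-valued AND function on $\{\pm1\}^m$. There is an absolute constant $c_0>0$ such that

$$D(m,\eta)\ge c_0\sqrt{m\log(1/\eta)}\qquad\text{for }2^{-m}\le\eta\le1/3\tag{5}$$

(Buhrman et al., 1999; de Wolf, 2008).

Let $G$ be a real matrix with no zero entries and $\sum|G(x,y)|=1$. Let $p$ and $q$ be the row and column sums of its entrywise absolute value. Define $\tilde G(x,y)=G(x,y)/\sqrt{p(x)q(y)}$, and let $\rho$ be the spectral norm of $\tilde G$.

From $G$ we build a matrix $F$. Its rows are $(x,u)$, where $x$ is an $m$-tuple of rows of $G$ and $u\in\{\pm1\}^m$. Its columns $(y,u')$ are defined likewise. An entry is 1 if $\operatorname{sign}G(x_i,y_i)=u_iu_i'$ for all $i$, and is 0 otherwise.

The next lemma is a weighted form of the pattern matrix method (Sherstov, 2011; Lee and Zhang, 2010).

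**Lemma 3.** *For $\eta\le1/3$, every matrix that is entrywise within $\eta/2$ of $F$ has rank at least $(\eta/3)^2\rho^{-2D(m,\eta)}$.*

*Proof.* Write $D=D(m,\eta)$. By linear programming duality, there is a function $\psi$ on $\{\pm1\}^m$ with $\sum|\psi|=1$ and $\psi(\mathbf 1)>\eta$, whose Fourier coefficients $\hat\psi(S)$ vanish for $|S|<D$. Note that $|\hat\psi(S)|\le2^{-m}$. With $z_i=u_iu_i'\operatorname{sign}G(x_i,y_i)$, define

$$\Psi=2^{-m}\psi(z)\prod_i|G(x_i,y_i)|.$$

Then $\sum|\Psi|=1$ and $\langle\Psi,F\rangle>\eta$.

Give row $(x,u)$ the probability $2^{-m}\prod_ip(x_i)$, and weight the columns likewise. Dividing $\Psi$ by the square roots of these weights gives

$$\sum_{|S|\ge D}\hat\psi(S)\;\chi_S\chi_S^\top\otimes\bigotimes_{i\in S}\tilde G\otimes\bigotimes_{i\notin S}|\tilde G|,$$

where $\chi_S$ is the parity character. The terms have mutually orthogonal row spaces and mutually orthogonal column spaces. Moreover, $\|\chi_S\chi_S^\top\|=2^m$, and Cauchy–Schwarz gives $\rho\le\||\tilde G|\|\le1$. So the sum has spectral norm at most $\rho^D$.

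Let $\hat F$ have rank $d$ and be within $\eta/2$ of $F$. Multiplying $\hat F$ by the square roots of the weights gives a matrix of Frobenius norm at most $1+\eta/2$. Therefore

$$\eta/2<\langle\Psi,\hat F\rangle\le\rho^D\sqrt d\,(1+\eta/2).\qquad∎$$

We turn $F$ into values with a **path environment**. Each row of $F$ has its own start state, from which a deterministic path emits a word. The path ends in its own absorbing state, which emits a goal event forever. The goal has reward 1 and discount $\bar\gamma$, and all other rewards are zero. Each column of $F$ specifies the remaining discounts.

A word of length $n$ with counts $N$ has value $H\bar\gamma^{\,n}\beta^N$. After rescaling rows, $d$ features with error $\epsilon H$ thus give a matrix of rank at most $d$ within $\epsilon\bar\gamma^{-n}$ of $\beta^N$. We use two choices of $G$.

**Choosing among events.** Let $x\in\{1,\ldots,Q\}$, $y\in\{\pm1\}^Q$ and $G(x,y)\propto y_x$. The rows of $G$ are orthogonal, and $\rho=Q^{-1/2}$.

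Use events $(i,j,\sigma)$ with $i\le m$, $j\le Q$ and $\sigma=\pm1$. Row $(x,u)$ emits $(i,x_i,u_i)$ for each $i$. Column $(y,u')$ terminates on $(i,j,\sigma)$ exactly when $(y_i)_j\ne\sigma u_i'$. These tasks are hard, and $\beta^N=F$. The words have length $m$, and there are $2mQ+1$ events.

**Choosing among time scales.** Let $x,y\in\{1,\ldots,L\}$ and $G(x,y)\propto1/(x-y+\frac12)$. Before normalization, the spectral norm is at most $\pi$ by Hilbert's inequality, and all absolute row and column sums are at least $\ln L$. So $\rho\le\pi/\ln L$.

Let $R=24m$, and use events $(i,\sigma,\sigma')$ with $i\le m$ and $\sigma,\sigma'=\pm1$. For each $i$, row $(x,u)$ emits $R^{2x_i}$ copies of $(i,u_i,-1)$ and $R^{2(L-x_i)}$ copies of $(i,u_i,+1)$. Column $(y,u')$ gives $(i,\sigma,\sigma')$ hazard zero unless $\sigma'=\sigma u_i'$. In that case, the hazard is $R^{1-2y_i}$ if $\sigma'=-1$, and $R^{-1-2(L-y_i)}$ if $\sigma'=+1$.

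The total hazard from block $i$ is then $R^{2(x_i-y_i)+1}$ if $u_iu_i'=-1$, and $R^{2(y_i-x_i)-1}$ otherwise. It is at most $1/R$ when $\operatorname{sign}G(x_i,y_i)=u_iu_i'$, and at least $R$ otherwise. Hence $|\beta^N-F|\le m/R=1/24$. The words have length at most $2mR^{2L}$, and there are $4m+1$ events.

**Theorem 2.** *There is an absolute constant $C$ such that, for $\epsilon\le2^{-8}$, $\ell=\lceil\log(1/\epsilon)\rceil$, $k\ge C\ell$ and $h=\min(k,H\ell)$,*

$$\log d_{\rm hard}(k,H,\epsilon)=\Theta\big(\sqrt{h\ell}\,\log(2k/h)\big).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, fix an integer $Q_0\ge2$ with $c_0\log Q_0\ge16$. Use the first construction with

$$m=\min\Big(\Big\lfloor\frac{H(\ell-1)}4\Big\rfloor,\Big\lfloor\frac{k-1}{2Q_0}\Big\rfloor\Big),\qquad Q=\Big\lfloor\frac{k-1}{2m}\Big\rfloor,\qquad\eta=2\sqrt\epsilon.$$

Since $\bar\gamma\ge4^{-1/H}$, we have $\bar\gamma^m\ge\sqrt\epsilon$, so the rescaled error is at most $\eta/2$. For $C$ large enough, $m\ge\ell/2-1\ge\ell/4$. Thus $\eta\ge2^{-m}$, and (5) applies. Since $\log(1/\eta)\ge\ell/4$, it gives

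$$D=D(m,\eta)\ge\tfrac{c_0}2\sqrt{m\ell}\ge c_0\ell/4.$$

Lemma 3 and $Q\ge Q_0$ now give $\log d_{\rm hard}\ge D\log Q-\ell-2\ge\frac12D\log Q$. Finally, $m=\Theta(h)$ and $\log Q=\Omega(\log(2k/h))$. ∎

### 5.2 The exact order for all discount functions

**Theorem 3.** *Fix $0<\epsilon\le1/16$. For all $k$ and $H$ larger than a constant depending on $\epsilon$,*

$$\log d(k,H,\epsilon)=\begin{cases}\Theta\big(\sqrt H\,\log(2k/H)\big)&\text{if }H\le k,\\[2pt]\Theta\big(\sqrt k\,\log(2+\log\log_kH)\big)&\text{if }H\ge k.\end{cases}$$

*The implied constants depend only on $\epsilon$. The upper bound is attained by expectations of fixed functions of the future events, with weights that do not depend on the environment.*

*Proof.* The upper bound is proved in Appendix A. For the lower bound, let $h=\min(k,H)$, $m=\lfloor h/8\rfloor$ and $\eta=1/3$. A word of length $n\le H/2$ has $\bar\gamma^{\,n}\ge1/2$. For such words, the rescaled approximation is within $2\epsilon+1/24\le\eta/2$ of $F$ in either construction. Lemma 3 and (5) give

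$$\log d\ge2c_0\sqrt m\,\log(1/\rho)-\log81.$$

The first construction, with $Q=\lfloor(k-1)/(2m)\rfloor\ge2k/h$, gives $\log d=\Omega(\sqrt h\log(2k/h))$. This proves the claim when $H\le k$, and also when $\log_kH$ is below any given absolute constant.

Otherwise, use the second construction with $L=\lfloor\log(H/4m)/(2\log R)\rfloor$. Its words have length at most $H/2$. Since $R\le3k$, we have $L\ge\frac14\log_kH-2$. Once $\log_kH$ exceeds a large enough absolute constant,

$$\log(1/\rho)\ge\log(\ln L/\pi)\ge\tfrac12\log(2+\log\log_kH).\qquad∎$$

Thus soft discounts cost no more than hard terminations, up to a constant factor in the exponent, for every horizon polynomial in $k$. Beyond that range they cost more, but the horizon enters the exponent only through a triple logarithm.

### 5.3 Properties of predictive representations

**Nonlinear readouts.** One might hope to keep a small Horde and pass its predictions through a neural network. Call $\mathbb E_s[g(E_1,S_1,E_2,S_2,\ldots)]$ a **prediction**, where $g$ is any fixed function of the future. The next result uses the duality argument from optimal recovery (Bakhvalov, 1971).

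**Theorem 4.** *Take a path environment from the proof of Theorem 2 or 3, and let $d_0$ be the rank lower bound proved for it. For any $d<d_0-1$ predictions, two states $s_+$ and $s_-$ can be added on which all $d$ predictions agree exactly, while some task has $v(s_+)-v(s_-)>2\epsilon H$. Hence no function of these predictions answers that task within $\epsilon H$ in both states.*

*Proof.* On the start states, the predictions and the constant function span a space $V$ of dimension less than $d_0$. So some task's value $v$ has sup-norm distance greater than $\epsilon H$ from $V$. By duality, there is a vector $\nu\perp V$ with $\|\nu\|_1=1$ and $\langle\nu,v\rangle>\epsilon H$.

Since $\nu$ is orthogonal to constants, twice its positive and negative parts are probability vectors $\mu_+$ and $\mu_-$. Let $s_\pm$ copy the first transition of a start state drawn from $\mu_\pm$. The predictions at $s_+$ and $s_-$ coincide, and the values differ by $2\langle\nu,v\rangle$. ∎

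This covers successor features and the tests of a predictive state representation. It also covers nested demons whose cumulants are nonlinear functions of other predictions at later states, because adding $s_\pm$ leaves those predictions unchanged.

**Samples.** The values themselves have a short description. It is a particle representation, of the kind used by Wiltzer et al. (2024) for vector-valued returns.

**Proposition 1.** *For any state and $\epsilon\le1/2$, a set of $O(\epsilon^{-2}k\log(H/\epsilon))$ sampled futures determines the values of all tasks within $\epsilon H$, with probability at least $1/2$. Each sample can be stored in $O(k\log(H/\epsilon))$ bits.*

*Proof.* Draw $\tau$ independently with $\Pr(\tau=t)=\bar\gamma^{\,t}/H$. By (1), $v_{r,\gamma}(s)=H\,\mathbb E_s[r(E_{\tau+1})\beta^{N_\tau}]$. Let $T=\lceil H\ln(1/\epsilon)\rceil$. Store $(N_\tau,E_{\tau+1})$ if $\tau\le T$, and otherwise count the sample as zero. This introduces bias at most $\epsilon H$.

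Rounding $\beta$ to precision $\epsilon/T$ and $r$ to precision $\epsilon$ changes each summand by $O(\epsilon)$, and leaves $(T/\epsilon)^{O(k)}$ tasks. Apply Hoeffding's inequality and a union bound, and rescale $\epsilon$. ∎

**State-based and transition-based discounts.** White (2017, Appendix B) shows that transition-based discounts can be simulated by state-based ones after adding states. On a fixed set of observations, the two classes have very different costs.

**Corollary 1.** *Suppose each state has one of $K$ observations. Fix $\epsilon\le1/16$, let $K$ be large, and let $K^2\le H\le K^{10}$. If rewards and discounts depend on the next observation, the worst environment needs $2^{\Theta(\sqrt K)}$ features. If they depend on the current and next observations, it needs $2^{\Theta(K)}$.*

*Proof.* The upper bounds are Theorem 3 with $k=K$ and $k=K^2$. For the first lower bound, split the states of the path environment so that each observes the event that led to it.

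For the second, reserve two observations for a hub and the goal, and form two disjoint groups of size $K'=\lfloor(K-2)/2\rfloor$ from the rest. Represent each event by a pair $(a,b)$, with one observation from each group. Emit it by the walk hub, $a$, $b$, hub, placing its discount on the middle transition. Use the first construction with $Q=2$ and $m=\lfloor K'^2/8\rfloor$. Its words now have length $3m\le H/2$, and the proof of Theorem 3 gives $\log d=\Omega(\sqrt m)$. ∎

## 6 Discussion and conclusion

Rewards and discounts sit side by side in a task specification, but they make very different demands on a representation. We have given 1) a random Horde that answers every task linearly; 2) the optimal exponent, up to constants, for all discount functions at fixed accuracy and for hard tasks at variable accuracy; and 3) a separation between expected-value predictions and stored samples. The last suggests that an agent that must answer new termination questions should keep a sample model as well as its predictions.

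The results have three limits. The lower bounds concern the worst state, or equivalently a weighting chosen for each task. We do not determine the cost when all tasks share one weighting and the features are fitted to it. The lower bounds also use very large environments, as they must, since one feature per state always suffices. Finally, Theorem 1 is a statement about representation. Its weights can be large, so the demons must be learned to correspondingly high precision.

## A Proof of the upper bound in Theorem 3

We approximate $\beta^N$ by a product of two polynomials. One has low degree and is applied to the total hazard, which is expensive to represent. The other has degree $O(\sqrt h)$ and is applied to a cheap overestimate of the hazard; it suppresses the region where the first is inaccurate. The idea comes from variable-time search (Ambainis, 2010) and the extension theorem of Sherstov (2020).

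We prove error at most an absolute constant times $\epsilon H$, which suffices after rescaling $\epsilon$. Other implied constants may depend on $\epsilon$. Let

$$h=\min(k,H),\qquad\kappa=2+\log\log_hH.$$

In both cases of the theorem, the desired bound is $\log d=O(\sqrt h\log(k\kappa/h))$.

**Factorization norm.** For a matrix $X$, let $\|X\|_{\rm f}$ be the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over all factorizations $X_{ij}=\langle u_i,v_j\rangle$. This norm is submultiplicative under entrywise products. It does not increase when rows or columns are repeated, or when zero rows or columns are added. We use three further facts.

- By the Johnson–Lindenstrauss lemma, a matrix with $n$ entries and norm at most $B\ge1$ is entrywise within $\epsilon$ of a matrix of rank $O(B^2\log(2n))$ (Lee and Shraibman, 2009; Alon et al., 2013).
- For integers $\nu$ and $\mu$, the matrix $f(\nu-\mu)$ has norm at most $\sum_t|f(t)|$, because each diagonal has norm at most 1.
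- On $n$ consecutive integers, the matrix $\mathbf 1[\nu\ge\mu]$ has norm at most $\lceil\log n\rceil+1$. To see this, split it into the identity and one term for each position of the first differing binary digit. Each term has norm at most 1.

**Rounding.** Let $\Lambda=\ln(1/\epsilon)$, $T=\lceil\Lambda H\rceil$ and $b=1+\epsilon$. Dropping the times $t>T$ from (1) costs at most $\epsilon H$. So it suffices to approximate $\beta^N=\exp(-\sum_j\theta_jN_j)$ for $|N|\le T$, where the $\theta_j$ are the hazards.

Clip each $\theta_j$ at $\Lambda$, and set it to zero if it is below $\epsilon/T$. Each operation changes $\beta^N$ by at most $\epsilon$. Then round all nonzero $\theta_j$ and $N_j$ down to integer powers of $b$. This changes the total hazard by a factor of at most $b^2$, and so changes $\beta^N$ by at most $2\epsilon$.

Write $N_j=b^{\nu_j}$ and $\theta_j=b^{-\mu_j}$. The exponents lie in an integer interval of length $L=O(\log H)$. Let $t_j=\nu_j-\mu_j$. Coordinates with $N_j=0$ or $\theta_j=0$ contribute zero to the sums below.

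**Two measures of hazard.** Let $w=\lceil\frac18\log_bh\rceil$. Define $\operatorname{ramp}(t)$ to be $0$ for $t\le-w$, to be $1$ for $t\ge0$, and to be linear in between. Then $\operatorname{ramp}(\nu-\mu)$ is the average, over $\sigma=0,\ldots,w-1$, of

$$\mathbf 1\big[\lfloor(\nu+\sigma)/w\rfloor\ge\lfloor(\mu+\sigma)/w\rfloor\big].$$

Its norm is therefore $O(\log(2+L/w))=O(\kappa)$. Set

$$Y=\sum_j\min(b^{t_j},\Lambda),\qquad\Phi=\sum_j\Big(\operatorname{ramp}(t_j)+b^{t_j}\mathbf 1[t_j<0]\Big).$$

Clipping the terms of $Y$ changes the exponential of the negative hazard by at most $\epsilon$, so it remains to approximate $e^{-Y}$.

The function $b^t\mathbf 1[t<0]$ has sum $O(1)$. The function $\min(b^t,\Lambda)-\Lambda\operatorname{ramp}(t)$ has absolute sum $O(w)$. Hence

$$\|\Phi\|_{\rm f}=O(k\kappa),\qquad\|Y\|_{\rm f}=O\big(k(\kappa+\log h)\big).$$

Comparing terms, and using $b^w\le2h^{1/8}$, gives

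$$Y/\Lambda\le\Phi\le4h^{1/8}Y,\qquad\Phi\le A:=2\min(k,T)=\Theta(h).\tag{6}$$

**The approximation.** For $a\ge\ln(1/\epsilon)$, the function $e^{-y}$ is approximated within $\epsilon$ on $[0,a]$ by a polynomial of degree $O(\sqrt{a\ln(1/\epsilon)})$ (Sachdeva and Vishnoi, 2014). Let $p$ be such a polynomial for $a=\Lambda\sqrt h$, and let $m=\Theta(h^{1/4})$ be an upper bound on its degree. Set

$$n=\Big\lceil(12A/\sqrt h)^{1/2}\Big\rceil=\Theta(h^{1/4}),\qquad\hat K=p(Y)\,F_n(\Phi/A)^m.$$

Suppose first that $\Phi\le\sqrt h$. Then $Y\le\Lambda\sqrt h$, and (3) and (6) give

$$|\hat K-e^{-Y}|\le\epsilon+e^{-Y}\,mn^2\Phi/A\le\epsilon+O(h^{-1/8})\,Ye^{-Y}.$$

Suppose next that $\Phi>\sqrt h$. By (2), (3) and (6),

$$|p(Y)|\le2\,(6\Phi/\sqrt h)^m,\qquad F_n(\Phi/A)^m\le\big(\sqrt h/(12\Phi)\big)^m.$$

Thus $|\hat K|\le2^{1-m}$, while $e^{-Y}\le\exp(-h^{3/8}/4)$. In both cases, $|\hat K-e^{-Y}|\le2\epsilon$ once $h$ is large enough.

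**Rank.** The polynomial $F_n^m$ has degree at most $mn=O(\sqrt h)$ and is bounded by 1 on $[0,1]$. By (2) and submultiplicativity,

$$\begin{aligned}\log\|\hat K\|_{\rm f}&\le1+m\log\big(6\max(1,\|Y\|_{\rm f})\big)+mn\log\big(6\max(1,\|\Phi\|_{\rm f}/A)\big)\\&=O\big(h^{1/4}\log(k\kappa)+\sqrt h\,\log(k\kappa/h)\big)=O\big(\sqrt h\,\log(k\kappa/h)\big).\end{aligned}$$

After rounding, $\hat K$ has at most $(L+2)^{2k}$ entries, and $\log L=O(\kappa+\log h)$. So it is within $\epsilon$ of a matrix $\sum_{i\le d'}\phi_i(N)\psi_i(\beta)$ with $\log d'=O(\sqrt h\log(k\kappa/h))$.

Finally, take the $kd'$ features

$$x_{i,e}(s)=\mathbb E_s\sum_{t\le T}\bar\gamma^{\,t}\,\mathbf 1[E_{t+1}=e]\,\phi_i(N_t),$$

with weights $r(e)\psi_i(\beta)$. By (1), they give every value within an absolute constant times $\epsilon H$. Neither $\phi_i$ nor $\psi_i$ depends on the environment, and $\log(kd')=O(\sqrt h\log(k\kappa/h))$. ∎
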